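\documentclass[1p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Nf}{\mathfrak N}
\newcommand{\K}{\mathsf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

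\begin{document}
\begin{frontmatter}
\title{Forward--Backward McKean--Vlasov Systems with a General Convex Source and a Rough Control-Shifted Interface: Optimal Yosida Rates for Diffusive and Pure-Jump Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the convergence exponent of the Yosida approximation for a one-way coupled McKean--Vlasov system whose backward equation accumulates the source $\partial\phi(X+h(\alpha))+c(\mu)$. Earlier rates require a separable potential with finitely many branches, an absolutely continuous control, and a nondegenerate continuous martingale part. We remove all three restrictions. The potential is any convex function with subgradients of linear growth. The noise is either elliptic, with index $\kappa=2$, or purely discontinuous and stable-like, with index $\kappa\in(1,2)$. The control has Besov regularity $B^s_{p,\infty}$ in time, with $s>1/\kappa$. Under explicit moment conditions, the error in the solution norm is $O(\lambda^{\min\{1,p(\kappa s-1)\}})$, with a logarithmic factor only when $p(\kappa s-1)=1$. The exponent is optimal for every $(\kappa,s,p)$. In particular, the rate is of first order for controls that are H\"older continuous of any order above $1/\kappa$, and no positive exponent is valid for all controls of a given H\"older order below $1/\kappa$.
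\end{abstract}
\end{frontmatter}

\section*{Introduction}

Let $\Pcal$ be a family of models on $[0,T]$, each carrying a continuous martingale $B$ and a compensated Poisson measure $\widetilde N$. Given a predictable control $\alpha$, we consider under each $P\in\Pcal$ the system introduced in \cite{KMKB1}:
\begin{align}
X_t={}&\xi+\int_0^tb(u,X_{u-},\mu_u,\alpha_u)\,du+\int_0^t\sigma(u,X_{u-},\mu_u,\alpha_u)\,dB_u\nonumber\\
&+\int_0^t\!\int_E\beta(u,X_{u-},\mu_u,\alpha_u,e)\,\widetilde N(du,de),\label{eq:F}\\
Y_t={}&g(X_T,\mu_T)+\int_t^Tf(u,X_{u-},\mu_u,Y_u,Z_u,U_u,\eta_u,\alpha_u)\,du+\K_T-\K_t\nonumber\\
&-\int_t^TZ_u\,dB_u-\int_t^T\!\int_EU_u(e)\,\widetilde N(du,de).\label{eq:B}
\end{align}
Here $\mu_t$ and $\eta_t$ are the laws of $X_t$ and $Y_t$. For a convex function $\phi$ and a fixed vector $\varrho$, the source is
\begin{equation}\label{eq:A}
\K_t=\int_0^t\langle\varrho,A^0(X_{u-},\mu_u,\alpha_u)\rangle\,du,\qquad
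A(x,\mu,a)=\partial\phi(x+h(a))+c(\mu),
\end{equation}
where $A^0$ is the element of $A$ of least norm. Replacing $A^0$ by the Yosida approximation $A^\lambda$ gives a solution $(Y^\lambda,Z^\lambda,U^\lambda,\K^\lambda)$. Let $\mathcal E_P(\lambda)$ be its distance from $(Y,Z,U,\K)$ in the usual, unsquared, solution norm. The size of $\mathcal E_P(\lambda)$ depends on how long the control can hold $X+h(\alpha)$ close to the discontinuities of $\partial\phi$.

Two papers of Kayembe, Mabela, Kabengele and Bosonga are closest to ours. For the asymmetric loss-aversion (ALA) potential
\begin{equation}\label{eq:ALA}
\phi(x)=\frac{\alpha_A}2|x|^2+\sum_{i=1}^d\{\kappa_+(x_i)_++\kappa_-(x_i)_-\},\qquad \kappa_->\kappa_+>0,
\end{equation}
\cite[Theorem~4.11 and Proposition~4.14]{KMKB1} give $\mathcal E_P(\lambda)^2\le C\lambda^{\delta/(3+\delta)}$ when the source has a moment of order $2+\delta$. The sequel \cite[Theorems~8.6 and~8.13]{KMKB2} improves this to $\mathcal E_P(\lambda)\le C\lambda$ and shows that first order is sharp. These results share three restrictions.

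First, the potential is separable and has finitely many branches, so the error is confined to layers around finitely many hyperplanes. A general convex function may have curved or dense singularities, and there is then no thin layer to estimate. We work instead with the Laplacian of a smoothed potential. Averaged Hessian traces are used for a different purpose, the discretization of Langevin dynamics, by Xin and Zhang \cite{XZ}.

Second, the control is absolutely continuous, which allows It\^o's formula to be applied to $X+h(\alpha)$. Some time regularity is necessary \cite[Remark~2.23]{KMKB2}, but the amount was not identified. In related directions, Butkovsky, L\^e and Mytnik \cite{BLM} construct local times for fractional Brownian motion with a drift of finite variation. Bass and Burdzy \cite{BB} show that the supremum of Brownian local times over a H\"older ball of curves is finite for exponents above $5/6$ and infinite below $1/2$. Their curves may anticipate the noise, whereas ours are adapted.

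Third, the continuous martingale part is nondegenerate. Pure-jump dynamics and rougher interfaces are both listed as open directions in \cite{KMKB1}. To treat jumps we borrow the freezing of coefficients from \cite{FP,DF}, and the separation of a time integral into conditional means and martingale differences from stochastic sewing \cite{Le}.

Our contributions are the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item We bound the time integral of the local oscillation of an arbitrary bounded subdifferential along $X+h(\alpha)$, which need not be a semimartingale (Theorem~\ref{thm:occ}).
\item We deduce Yosida rates for every convex potential with subgradients of linear growth, for diffusive and for pure-jump noise (Theorem~\ref{thm:main}).
\item We construct adapted controls showing that the exponent is optimal, already for the scalar ALA potential (Theorem~\ref{thm:sharp}).
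\end{enumerate}
If the noise has index $\kappa\in(1,2]$ and the control has regularity $s\in(1/\kappa,1]$ in $L^p(0,T)$, the rate is
\begin{equation}\label{eq:omega}
\sup_{P\in\Pcal}\mathcal E_P(\lambda)\le C\omega(\lambda),\qquad
\omega(\lambda)=\begin{cases}
\lambda,&\vartheta>1,\\
\lambda(1+|\log\lambda|)^{2p+3},&\vartheta=1,\\
\lambda^\vartheta,&\vartheta<1,
\end{cases}
\qquad\vartheta=p(\kappa s-1).
\end{equation}
The proof splits the smoothed potential into dyadic blocks. At spatial scale $r$, the noise averages a block over times of order $r^\kappa$. The control can obstruct this only by moving a distance comparable to $r$ in that time, which it can do on a set of times of measure $O(r^\vartheta)$. At all other times, the block contributes a small multiple of the occupation functional at scale $r$. This produces a recursion across scales that closes with no loss in the exponent.

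For general potentials or rough controls we assume moments of order $q>8$, more than in \cite{KMKB1,KMKB2}. Corollary~\ref{cor:hom} shows that nothing is lost in the ALA setting of \cite{KMKB1}. We do not treat full coupling, or the law-dependent and fuzzy shifts of \cite{KMKB2}, and we do not claim that the logarithm in \eqref{eq:omega} is optimal. Section~1 lists the assumptions, Section~2 contains the convex analysis, Section~3 proves the occupation estimate, Section~4 gives the upper and lower rates, and Section~5 concludes.

\section{Framework and Assumptions}

\subsection{Models and martingale inequalities}

Each $P\in\Pcal$ comes with a filtration $(\Fcal_t)$ satisfying the usual conditions. The continuous martingale $B$ satisfies $d\langle B\rangle_t=a_t^Pdt$ and $\underline a\le a^P_t\le\overline a$, for fixed positive definite matrices $\underline a,\overline a$. The measure $N$ is an $(\Fcal_t)$-Poisson random measure on a Euclidean mark space $E$, with compensator $\Pi(de)dt$ common to all models. As in \cite{KMKB1}, the pair $(B,\widetilde N)$ has the predictable representation property.

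We argue under a fixed $P$ and write $\E$ for its expectation, $\|\cdot\|_n$ for the norm of $L^n(P)$, and $\|\cdot\|_\Pi$ for that of $L^2(\Pi)$. Also $|z|_{a_t^P}^2=za_t^Pz^\top$. Matrices are ordered as quadratic forms. Positive constants $c,C$ depend only on $T$, the dimensions, and the constants in the assumptions. In particular they do not depend on $P$ or $\lambda$.

Besides the Burkholder--Davis--Gundy (BDG) inequality, we use two classical estimates \cite{Bur,LLP}. A square-integrable martingale $M$ starting at zero satisfies
\begin{equation}\label{eq:Ros}
\|M_T\|_4\le C\big\|\langle M\rangle_T^{1/2}\big\|_4+C\big\|\sup\nolimits_t|M_t-M_{t-}|\big\|_4 .
\end{equation}
For nonnegative random variables $R_i$ and increasing times $u_i$,
\begin{equation}\label{eq:dual}
\Big\|\sum\nolimits_i\E[R_i\mid\Fcal_{u_i}]\Big\|_4\le4\Big\|\sum\nolimits_iR_i\Big\|_4 .
\end{equation}
For $1\le\nu\le2$ and predictable $V$, BDG and the subadditivity of $x\mapsto x^{\nu/2}$ also give
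\begin{equation}\label{eq:Lnu}
\E\Big[\Big|\int_u^t\!\int_EV\,d\widetilde N\Big|^\nu\,\Big|\,\Fcal_u\Big]
\le C\,\E\Big[\int_u^t\!\int_E|V_v(e)|^\nu\,\Pi(de)dv\,\Big|\,\Fcal_u\Big].
\end{equation}

\subsection{The operator and the system}

The state $X$ takes values in $\R^d$, the process $Y$ is scalar, and $\alpha$ takes values in a closed Euclidean set $D$ containing $0$. Laws are metrized by the Wasserstein distance $W_2$.

\begin{hypothesis}[Coefficients and potential]\label{H1}
The maps $b,\sigma,\beta,f,g$ are Borel. Uniformly in time, they are bounded at the origin and Lipschitz in the state, law, control and backward variables, with $\beta$ and $U$ measured in $L^2(\Pi)$. The map $h$ is Lipschitz, and $c(\cdot)$ is bounded and Lipschitz. The function $\phi:\R^d\to\R$ is convex, and $|v|\le C(1+|x|)$ for all $v\in\partial\phi(x)$. The variable $\xi$ is $\Fcal_0$-measurable, and $\E[|\xi|^2+\int_0^T|\alpha_t|^2dt]\le C$.
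\end{hypothesis}

\begin{hypothesis}[Higher moments]\label{H2}
For some $q>8$, we have $\E[|\xi|^q+\esssup_t|\alpha_t|^q]\le C$ and
\[
\int_E|\beta(t,x,\mu,a,e)|^q\,\Pi(de)\le C\Big(1+|x|^q+\int|y|^q\mu(dy)+|a|^q\Big).
\]
\end{hypothesis}

The Yosida approximation $A^\lambda=\lambda^{-1}(I-(I+\lambda A)^{-1})$ is taken in the variable $x$. It is continuous and converges pointwise to $A^0$. By \cite[Chapter~II]{Bre}, with $z=x+h(a)$ and some $C_1\ge1$,
\begin{equation}\label{eq:Yos}
A^\lambda-c(\mu)\in\partial\phi(z-\lambda A^\lambda),\qquad|A^\lambda|\le|A^0|\le C_1(1+|z|).
\end{equation}

We use the standard Lipschitz theory in the form given in \cite[Theorems~2.4 and~2.6]{KMKB1}. Under Assumption~\ref{H1}, equation \eqref{eq:F} has a unique solution with $\|\sup_t|X_t|\|_2\le C$. Under Assumption~\ref{H2} as well, $\|\sup_t|X_t|\|_q\le C$. Equation \eqref{eq:B} has a unique square-integrable solution whenever $\K$ has a predictable density in $L^2(dt\otimes P)$. No other property of the source enters that construction, so the strong convexity assumed in \cite{KMKB1} is not needed.

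Write $b_t,\sigma_t,\beta_t(e)$ for the coefficients evaluated along the solution, and set
\[
Q_t=\sigma_ta_t^P\sigma_t^\top,\quad H_t=h(\alpha_t),\quad S_t=X_t+H_t,\quad
\Lambda=1+\sup_t|X_t|^2+\esssup_t|\alpha_t|^2 .
\]
In time integrals we do not distinguish $X_{t-}$ from $X_t$. Assumptions~\ref{H1} and~\ref{H2} imply
\begin{equation}\label{eq:Lambda}
|S_t|^2+|b_t|^2+\tr Q_t+\|\beta_t\|_\Pi^2\le C\Lambda\quad dt\otimes P\text{-a.e.},\qquad\|\Lambda\|_{q/2}\le C.
\end{equation}
With $\Dcal_t^\lambda=(A^\lambda-A^0)(X_{t-},\mu_t,\alpha_t)$, the two errors to be estimated are $\mathcal S_P(\lambda)=\E\int_0^T|\Dcal^\lambda_t|^2dt$ and
\begin{align*}
\mathcal E_P(\lambda)=\Big(\E\Big[&\sup_t|Y^\lambda_t-Y_t|^2+\sup_t|\K_t^\lambda-\K_t|^2\\
&+\int_0^T\big(|Z_t^\lambda-Z_t|^2_{a_t^P}+\|U_t^\lambda-U_t\|_\Pi^2\big)dt\Big]\Big)^{1/2}.
\end{align*}

\subsection{The noise and the motion of the interface}

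\begin{hypothesis}[Noise of index $\kappa$]\label{H3}
One of the following holds, for some $c_*>0$.
\begin{enumerate}[leftmargin=2.4em]
\item[(D)] $\kappa=2$ and $Q_t\ge c_*I$, $dt\otimes P$-a.e.
\item[(J)] $\kappa\in(1,2)$ and $\sigma=0$. For all $(t,x,\mu,a)$, the function $\beta=\beta(t,x,\mu,a,\cdot)$ satisfies $\|\beta\|_\Pi\le C$ and
\begin{equation}\label{eq:stable}
c_*r^{2-\kappa}\le\int_{\{|\beta|\le r\}}\langle y,\beta(e)\rangle^2\,\Pi(de)\le Cr^{2-\kappa},\qquad|y|=1,\quad0<r\le1.
\end{equation}
For each $\nu\in(\kappa,2]$, the map $(x,a)\mapsto\beta(t,x,\mu,a,\cdot)$ is Lipschitz into $L^\nu(\Pi)$, uniformly in $(t,\mu)$.
\end{enumerate}
\end{hypothesis}

Case (D) places no further condition on the jumps. In case (J), \eqref{eq:stable} is a small-jump condition of the type used by Picard \cite{Pic}. Summing it over dyadic shells gives $\|\beta\|_{L^\nu(\Pi)}\le C_\nu$ for $\nu\in(\kappa,2]$. An example is $\beta=\Sigma(t,x,\mu,a)e$, where $\Sigma$ is a bounded Lipschitz matrix with bounded inverse, and $\Pi$ is a truncated or tempered $\kappa$-stable measure whose support spans $\R^d$. The measure $\Pi$ may be asymmetric or singular.

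\begin{hypothesis}[Time regularity]\label{H4}
One of the following holds.
\begin{enumerate}[leftmargin=2.4em]
\item[(R)] For some $p\in[1,\infty)$ and $s\in(1/\kappa,1]$, with $m=4q/(q-8)$,
\begin{equation}\label{eq:Besov}
\Big\|\int_u^T|\alpha_t-\alpha_{t-u}|^p\,dt\Big\|_m\le Cu^{sp},\qquad0<u<T.
\end{equation}
The exponent $\vartheta$ and the function $\omega$ on $(0,\infty)$ are then given by \eqref{eq:omega}.
\item[(V)] Case (D) holds, and $H$ agrees $dt\otimes P$-a.e.\ with an adapted c\`adl\`ag process whose total variation satisfies $\|\Var(H)\|_4\le C$. We then set $\omega(\lambda)=\lambda$.
\end{enumerate}
\end{hypothesis}

\begin{remark}[Classes of controls]\label{rem:classes}
Suppose that the path norms below have moments of all orders, uniformly in $P$. An $s$-H\"older control with $s>1/\kappa$ satisfies (R) for every $p$, so we may take $\vartheta>1$. A control in $W^{1,p}(0,T)$ satisfies (R) with $s=1$. A control of finite $p$-variation with $p<\kappa$ satisfies (R) with $s=1/p$, so that $\vartheta=\kappa-p$. In case (D), the proofs use \eqref{eq:Besov} only for $H$.
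\end{remark}

\section{Convex Potentials across Scales}

Throughout this section and the next, $\psi:\R^d\to\R$ is convex and $1$-Lipschitz, and constants do not depend on $\psi$. Define
\[
\osc_r\psi(x)=\sup\{|v-v'|:\ v\in\partial\psi(x),\ v'\in\partial\psi(x'),\ |x-x'|\le r\}.
\]
This function is bounded by $2$. It is upper semicontinuous in $x$, because $\partial\psi$ has a closed graph. For $\psi(x)=|x_i|$ it equals $2\one_{\{|x_i|\le r\}}$, so its time integral generalizes the occupation time of a layer.

\subsection{Oscillation and averaged curvature}

For a kernel $k$, write $k^{[j]}(x)=2^{jd}k(2^jx)$. Let $w(x)=c_d(1+|x|^2)^{-(d+2)/2}$, normalized to have integral one. It has a finite first moment, and
\begin{equation}\label{eq:w}
w(x+y)\le C(1+|y|)^{d+2}w(x),\qquad w*w^{[n]}\le Cw\quad(n\ge0).
\end{equation}
The first bound is Peetre's inequality. The second is clear for $|x|\le1$. For $|x|>1$, use $w(x-y)\le Cw(x)$ when $|y|\le|x|/2$, and $w^{[n]}(y)\le Cw(x)$ otherwise.

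Fix a Schwartz probability density $\chi$ whose Fourier transform is supported in the unit ball, and put $\bar w=w*\chi$. By \eqref{eq:w}, we have $cw\le\bar w\le Cw$, and each derivative of $\bar w$ is $O(w)$. The functions
\[
\psi_j=\psi*\bar w^{[j]},\qquad j\ge0,
\]
are smooth, convex and $1$-Lipschitz. The distributional Hessian $\nabla^2\psi$ is a measure with values in the nonnegative matrices, and $\nabla^2\psi_j=(\nabla^2\psi)*\bar w^{[j]}$. Pointwise inequalities between kernels therefore give matrix inequalities between Hessians.

\begin{lemma}[Curvature controls oscillation]\label{lem:osc}
If $r=2^{-j}$, then $\osc_r\psi(x)\le Cr\,\Delta\psi_j(x)$ for every $x$.
\end{lemma}

\begin{proof}
Take $v\in\partial\psi(x)$ and $v'\in\partial\psi(x+y')$ with $|y'|\le r$ and $v'\ne v$. Put $\widetilde\psi(y)=\psi(x+y)-\psi(x)-\langle v,y\rangle$. By convexity, for a.e.\ $y$,
\[
\langle\nabla\psi(x+y)-v,y\rangle\ge\widetilde\psi(y)\ge\max\{0,\langle v'-v,y-y'\rangle\}.
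\]
The right-hand side is at least $r|v'-v|$ on the ball of radius $r$ centered at $3r(v'-v)/|v'-v|$. Moreover $-\nabla w^{[j]}(y)=r^{-d-2}w_1(y/r)\,y$ for a positive continuous function $w_1$, and $\int\nabla w^{[j]}=0$. Hence
\[
\Delta(\psi*w^{[j]})(x)=r^{-d-2}\int\langle\nabla\psi(x+y)-v,y\rangle\,w_1(y/r)\,dy\ge cr^{-1}|v'-v|.
\]
Since $w\le C\bar w$, the left-hand side is at most $C\Delta\psi_j(x)$.
\end{proof}

\subsection{Dyadic blocks and a recursion}

Let $\Theta$ be a real even Schwartz function whose Fourier transform equals $1$ on $\{|\zeta|\le1\}$ and vanishes on $\{|\zeta|\ge2\}$. The transform of $\Xi=\Theta-\Theta^{[-1]}$ is supported in $\{1/2\le|\zeta|\le2\}$. For each $J\ge0$ we have $\bar w^{[J]}*\Theta^{[J]}=\bar w^{[J]}$. This gives the finite Littlewood--Paley decomposition
\begin{equation}\label{eq:LP}
\psi_J=\sum_{j=0}^JG_j,\qquad G_0=\psi_J*\Theta,\qquad G_j=\psi_J*\Xi^{[j]}\quad(1\le j\le J).
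\end{equation}
The blocks depend on $J$, but the constants below do not.

\begin{lemma}[Bounds for the blocks]\label{lem:blocks}
Let $0\le j\le J$, $r=2^{-j}$ and $x,y\in\R^d$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $0\le\nabla^2\psi_j\le Cr^{-1}I$, and $\nabla^2\psi_j(x+y)\le C(1+|y|/r)^{d+2}\,\nabla^2\psi_j(x)$.
\item If $|k|\le w$, then $\pm k^{[j]}*\nabla^2\psi_J\le C\nabla^2\psi_j$. In particular, $\pm\nabla^2G_j\le C\nabla^2\psi_j$, and for $|y|\le r$,
\[
\pm\big(\nabla^2G_j(x+y)-\nabla^2G_j(x)\big)\le C\frac{|y|}r\,\nabla^2\psi_j(x).
\]
\item If $j\ge1$, then $|G_j|\le Cr$ and $|\nabla G_j|+|\nabla G_j|^2\le Cr\,\Delta\psi_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), place one derivative on $\psi$ and one on the kernel to get the upper bound $Cr^{-1}$. The translation bound follows from \eqref{eq:w}.

For (b), scaling \eqref{eq:w} gives $|k^{[j]}*\bar w^{[J]}|\le C\bar w^{[j]}$. Convolving with $\nabla^2\psi$ proves the first claim. The other two follow because $|\Xi|\le Cw$ and $|\Xi(\cdot+y/r)-\Xi|\le C(|y|/r)w$, and likewise for $\Theta$.

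For (c), the bound on $G_j$ follows from $\int\Xi=0$ and the Lipschitz property of $\psi_J$. The transform of $\Xi$ vanishes near zero, so $\Xi=\Delta\Xi_1$ for a Schwartz function $\Xi_1$. Thus $\nabla G_j=r\,(\nabla\Xi_1)^{[j]}*\Delta\psi_J$, and (b) gives $|\nabla G_j|\le Cr\Delta\psi_j$. This quantity is bounded by (a), so the same estimate holds for $|\nabla G_j|^2$.
\end{proof}

\begin{lemma}[Recursion across scales]\label{lem:rec}
Let $\theta>0$ and $\ell,C_0\ge1$. Suppose that finite numbers $\Nf_j\ge0$ satisfy
\[
\Nf_J\le C_0\sum_{j=0}^J\big(\eps_j\Nf_j+\eps_j^{-\ell}\,2^{j(1-\theta)}\big)
\]
for every $J\ge0$ and all $\eps_0,\dots,\eps_J\in(0,1]$. Then $\Nf_J$ is at most $C$ if $\theta>1$, at most $C(J+1)^{\ell+1}$ if $\theta=1$, and at most $C2^{J(1-\theta)}$ if $\theta<1$. Here $C$ depends only on $\theta,\ell,C_0$.
\end{lemma}

\begin{proof}
Fix $n$ and use the hypothesis for all $J\le n$. If $\theta\ge1$, let $M=\max_{j\le n}\Nf_j$. For $\theta>1$, take $\eps_j=\eps2^{-j(\theta-1)/(2\ell)}$, with $\eps$ so small that $C_0\sum_{j\ge0}\eps_j\le1/2$. Then $M\le M/2+C$. For $\theta=1$, the choice $\eps_j=1/(2C_0(n+1))$ gives $M\le M/2+C(n+1)^{\ell+1}$.

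If $\theta<1$, let $M=\max_{j\le n}2^{-j(1-\theta)}\Nf_j$ and take $\eps_j=\eps$. Summing the geometric series gives $M\le C\eps M+C\eps^{-\ell}$. Choose $\eps$ with $C\eps\le1/2$.
\end{proof}

\section{Occupation Estimates for a Rough Interface}

In case (J), let $\Gcal_t=\Delta$. In case (D), let
\[
\Gcal_tG(x)=\tfrac12\tr\big(Q_t\nabla^2G(x)\big)+\int_E\mathcal R_G(x,\beta_t(e))\,\Pi(de),
\]
where
\[
\mathcal R_G(x,z)=G(x+z)-G(x)-\langle\nabla G(x),z\rangle=\int_0^1(1-u)\langle\nabla^2G(x+uz)z,z\rangle\,du.
\]
In both cases $\Gcal_t$ is linear, commutes with translations, and is nondecreasing as a function of the Hessian. The Hessian comparisons of Lemma~\ref{lem:blocks} therefore carry over to $\Gcal_t$. Under Assumptions~\ref{H1}--\ref{H3},
\begin{equation}\label{eq:crude}
\Delta\psi_j+|\Gcal_tG_j|\le C\,\Gcal_t\psi_j\le C2^j\Lambda .
\end{equation}
In particular the numbers
\[
\Nf_j=\Big\|\int_0^T\Gcal_t\psi_j(S_t)\,dt\Big\|_4
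\]
are finite. They do not depend on $J$. We shall bound the contribution of each block $G_j$ in terms of $\Nf_j$.

\subsection{Diffusive noise}

An interface of finite variation needs no decomposition. The Tanaka-type argument of \cite[Theorem~4.11]{KMKB1} applies to $\psi_J$ itself.

\begin{lemma}[Finite variation]\label{lem:FV}
Suppose that Assumption~\ref{H1} and (D) hold, and let $n\in\{2,4\}$. If $H$ is adapted and c\`adl\`ag and
\[
\Big\|\sup_t|X_t|+\int_0^T|b_t|\,dt+\Var(H)\Big\|_n\le C,
\]
then $\|\int_0^T\osc_r\psi(S_t)\,dt\|_n\le Cr$ for every $r>0$.
\end{lemma}

\begin{proof}
Let $M$ be the martingale part of $X$, so that $\|\sup_t|M_t|\|_n\le C$. In It\^o's formula for $\psi_J(S)$, the jump corrections are nonnegative by convexity. Since $|\nabla\psi_J|\le1$,
\begin{align*}
\frac{c_*}2\int_0^T\Delta\psi_J(S_t)\,dt\le{}&|S_T-S_0|+\int_0^T|b_t|\,dt+\Var(H)\\
&+\Big|\int_0^T\langle\nabla\psi_J(S_{t-}),dM_t\rangle\Big|.
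\end{align*}
By BDG, the right-hand side is bounded in $L^n$, uniformly in $J$. For $r\le1$, apply Lemma~\ref{lem:osc} with $2^{-J-1}<r\le2^{-J}$. For $r>1$, use $\osc_r\psi\le2$.
\end{proof}

\begin{proposition}[One block, diffusive noise]\label{prop:D}
Suppose that Assumptions~\ref{H1} and~\ref{H2}, (D) and (R) hold. For $1\le j\le J$, $r=2^{-j}$ and $\eps\in(0,1]$,
\[
\Big\|\int_0^T\Gcal_tG_j(S_t)\,dt\Big\|_4\le C\eps\,\Nf_j+C\eps^{-p}\big(r+r^{\vartheta-1}\big).
\]
\end{proposition}

\begin{proof}
Write $G=G_j$ and $\tau=r^2$. By \eqref{eq:crude}, the interval $[0,\tau\wedge T]$ contributes at most $Cr\Lambda$. We may thus assume $\tau<T$ and work on $[\tau,T]$.

\medskip\noindent\emph{Step 1: smoothing the interface at the scale of the block.}
For $t\ge\tau$, set
\[
\bar H_t=\frac1\tau\int_{t-\tau}^tH_u\,du,\qquad\bar S_t=X_t+\bar H_t,\qquad
\delta_t=\frac{|H_t-\bar H_t|+|H_t-H_{t-\tau}|}r .
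\]
The process $\bar H$ is adapted and absolutely continuous, with $|\bar H'_t|\le\delta_t/r$. By Jensen's inequality, $|H_t-\bar H_t|^p\le\tau^{-1}\int_0^\tau|H_t-H_{t-u}|^pdu$. Minkowski's inequality and \eqref{eq:Besov} then give $\|\int_\tau^T\delta_t^p\,dt\|_m\le Cr^{-p}\tau^{sp}=Cr^\vartheta$. Define
\[
R=\eps\int_0^T\Gcal_t\psi_j(S_t)\,dt+\eps^{-p}\Lambda\Big(r+\frac1r\int_\tau^T\delta_t^p\,dt\Big).
\]
Since $1/4=2/q+1/m$, H\"older's inequality yields
\[
\|R\|_4\le\eps\,\Nf_j+C\eps^{-p}(r+r^{\vartheta-1}).
\]
It remains to show that $\|\int_\tau^T\Gcal_tG(S_t)dt\|_4\le C\|R\|_4$.

\medskip\noindent\emph{Step 2: replacing $S$ by $\bar S$.}
Put $F_t=\Gcal_t\psi_j(S_t)$ and $\bar F_t=\Gcal_t\psi_j(\bar S_t)$. Where $\delta_t\le\eps$, we have $|S_t-\bar S_t|\le\eps r$. Lemma~\ref{lem:blocks}(a),(b) then give
\[
\bar F_t\le CF_t,\qquad|\Gcal_tG(S_t)-\Gcal_tG(\bar S_t)|\le C\eps F_t .
\]
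Where $\delta_t>\eps$, both left-hand sides are at most $C\Lambda/r$, and $1+\delta_t\le2(\delta_t/\eps)^p$. Combining the two cases,
\begin{equation}\label{eq:replace}
\int_\tau^T\Big(|\Gcal_tG(S_t)-\Gcal_tG(\bar S_t)|+(\eps+\delta_t)\bar F_t\Big)dt\le CR .
\end{equation}

\medskip\noindent\emph{Step 3: It\^o's formula.}
The process $\bar S$ is a semimartingale on $[\tau,T]$, and
\begin{equation}\label{eq:Ito}
\int_\tau^T\Gcal_tG(\bar S_t)\,dt=G(\bar S_T)-G(\bar S_\tau)-\int_\tau^T\langle\nabla G(\bar S_t),b_t+\bar H'_t\rangle\,dt-M_T,
\end{equation}
where $M_\tau=0$ and
\[
dM_t=\langle\nabla G(\bar S_{t-}),\sigma_t\,dB_t\rangle+\int_E\big[G(\bar S_{t-}+\beta_t(e))-G(\bar S_{t-})\big]\widetilde N(dt,de).
\]
By Lemma~\ref{lem:blocks}(c), the boundary terms are at most $Cr\le CR$. The same lemma, with \eqref{eq:Lambda} and \eqref{eq:crude}, gives
\begin{gather*}
|\nabla G(\bar S_t)|\,|\bar H_t'|\le C\delta_t\bar F_t,\\
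|\nabla G(\bar S_t)|\,|b_t|\le C(r\Lambda\bar F_t)^{1/2}\le C\eps\bar F_t+C\eps^{-1}r\Lambda .
\end{gather*}
By \eqref{eq:replace}, the time integral on the right of \eqref{eq:Ito} is at most $CR$ in absolute value.

\medskip\noindent\emph{Step 4: the martingale term.}
Let $\mathsf g=G(x+z)-G(x)$. We have $|\mathsf g|\le Cr$ and $|\mathcal R_G|\le C\mathcal R_{\psi_j}$. Hence $\mathsf g^2\le|\mathsf g|\,|\nabla G(x)|\,|z|+Cr\mathcal R_{\psi_j}(x,z)$, and Young's inequality gives
\[
\mathsf g^2\le|\nabla G(x)|^2|z|^2+Cr\,\mathcal R_{\psi_j}(x,z).
\]
Take $x=\bar S_{t-}$ and $z=\beta_t(e)$, integrate in $e$, and add the continuous bracket. Since $|\nabla G|^2\le Cr\Delta\psi_j$, we obtain $\langle M\rangle_T\le Cr\Lambda\int_\tau^T\bar F_t\,dt$. Therefore
\[
\langle M\rangle_T^{1/2}\le C\eps\int_\tau^T\bar F_t\,dt+C\eps^{-1}r\Lambda\le CR .
\]
The jumps of $M$ are bounded by $Cr$, so \eqref{eq:Ros} gives $\|M_T\|_4\le C\|R\|_4$. Together with \eqref{eq:replace} and \eqref{eq:Ito}, this completes the proof.
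\end{proof}

\subsection{Pure-jump noise}

In case (J), the generator of $X$ no longer dominates the Laplacian. We obtain the required cancellation from the conditional law of the small jumps. Since $\kappa s>1$, we can fix $\nu\in(\kappa,2]$ such that
\begin{equation}\label{eq:gamma}
\gamma:=\kappa(1+s)-\nu-1>0 .
\end{equation}
Note that $\gamma<\kappa-1$.

\begin{proposition}[One block, pure-jump noise]\label{prop:J}
Suppose that Assumptions~\ref{H1} and~\ref{H2}, (J) and (R) hold. For $1\le j\le J$, $r=2^{-j}$ and $\eps\in(0,1]$,
\[
\Big\|\int_0^T\Delta G_j(S_t)\,dt\Big\|_4\le C\eps\,\Nf_j+C\eps^{-2p-2}\big(r^\gamma+r^{\vartheta-1}\big).
\]
\end{proposition}

\begin{proof}
Write $\Gamma=\Delta G_j$ and $F=\Delta\psi_j$, so that $|\Gamma|\le CF\le C/r$. Let $\tau=r^\kappa/\eps$. The interval $[0,3\tau\wedge T]$ contributes at most $C\eps^{-1}r^{\kappa-1}$, so we may assume $3\tau<T$. For integers $i\ge2$ with $(i+1)\tau<T$, set
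\[
I_i=((i+1)\tau,(i+2)\tau]\cap[0,T],\qquad I_i^*=(i\tau,(i+2)\tau]\cap[0,T].
\]
The intervals $I_i$ partition $(3\tau,T]$, and each time belongs to at most two of the $I_i^*$. Let $\E_i$ and $P_i$ denote conditioning on $\Fcal_{i\tau}$.

\medskip\noindent\emph{Step 1: freezing the state and delaying the control.}
Fix $i$ and $t\in I_i$, and put $u=i\tau$. For $v\in I_i^*$, let $\bar b_v$ and $\bar\beta_v$ be the coefficients evaluated at $(v,X_u,\mu_v,\alpha_{v-2\tau})$. They are $\Fcal_u$-measurable, because $0\le v-2\tau\le u$. Define
\[
\bar S_t=X_u+h(\alpha_{t-2\tau})+\int_u^t\bar b_v\,dv+\int_u^t\!\int_E\bar\beta_v(e)\,\widetilde N(dv,de).
\]
Write $\bar S_t=V+rW$, where $rW$ is the part of the last integral over $\{|\bar\beta|\le r\}$. After time $u$, the measure $N$ is Poisson and independent of $\Fcal_u$. Hence $V$ and $W$ are conditionally independent. The conditional characteristic function of $W$ is $\exp\Psi$, where
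\[
\Psi(\zeta)=\int\big(\exp(\mathrm i\langle\zeta,z\rangle)-1-\mathrm i\langle\zeta,z\rangle\big)\,\mathsf m(dz)
\]
and $\mathsf m$ is an $\Fcal_u$-measurable measure on the unit ball. Since $\tau\le t-u\le2\tau$, condition \eqref{eq:stable} gives
\[
c_*\eps^{-1}I\le\int zz^\top\,\mathsf m(dz)\le C\eps^{-1}I .
\]

\medskip\noindent\emph{Step 2: cancellation by the small jumps.}
We have $1-\cos y\ge y^2/3$ for $|y|\le2$. Thus $\operatorname{Re}\Psi\le-c/\eps$ on $\{1/2\le|\zeta|\le2\}$. On the same set, the derivatives of $\Psi$ of orders $1$ to $d+2$ are bounded by $C/\eps$. The kernel $k(x)=\E_i\Xi(x+W)$ has Fourier transform $\widehat\Xi\exp\Psi$, which is supported in this set. Fourier inversion and integration by parts give
\[
|k|\le C\eps^{-d-2}\exp(-c/\eps)\,w .
\]
Since $\E_i\Gamma(x+rW)=(k^{[j]}*\Delta\psi_J)(x)$, Lemma~\ref{lem:blocks}(b) yields
\[
|\E_i\Gamma(x+rW)|\le C\eps^{-d-2}\exp(-c/\eps)\,F(x).
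\]
By Chebyshev's inequality, $P_i(|W|\le C\eps^{-1/2})\ge1/2$. Lemma~\ref{lem:blocks}(a) therefore gives $F(x)\le C\eps^{-(d+2)/2}\,\E_iF(x+rW)$. The exponential factor absorbs every power of $\eps$, so
\[
|\E_i\Gamma(x+rW)|\le C\eps\,\E_iF(x+rW),\qquad x\in\R^d .
\]
Integrating against the conditional law of $V$, we find $|\E_i\Gamma(\bar S_t)|\le C\eps\,\E_iF(\bar S_t)$.

On $\{|S_t-\bar S_t|\le\eps r\}$, Lemma~\ref{lem:blocks} gives $F(\bar S_t)\le CF(S_t)$ and $|\Gamma(S_t)-\Gamma(\bar S_t)|\le C\eps F(S_t)$. On the complement we use the bound $C/r$. Consequently,
\begin{equation}\label{eq:cond}
|\E_i\Gamma(S_t)|\le C\eps\,\E_iF(S_t)+\frac Cr\,P_i\big(|S_t-\bar S_t|>\eps r\big).
\end{equation}

\medskip\noindent\emph{Step 3: the freezing error.}
Let $\delta_v=|\alpha_v-\alpha_{v-2\tau}|$. The Lipschitz conditions give $|S_t-\bar S_t|\le C(\Phi_1+\Phi_2)$, where
\[
\Phi_1=\delta_t+\int_u^t\delta_v\,dv,\qquad
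\Phi_2=\int_u^t|X_v-X_u|\,dv+\Big|\int_u^t\!\int_E(\beta_v-\bar\beta_v)\,d\widetilde N\Big|.
\]
As $\tau\le T$, we have $\Phi_1^p\le C\delta_t^p+C\int_{I_i^*}\delta_v^p\,dv$. The coefficient $\beta$ is both bounded and Lipschitz in $L^\nu(\Pi)$, and $\min\{1,\delta_v\}^\nu\le\delta_v$. Hence
\[
\|\beta_v-\bar\beta_v\|^\nu_{L^\nu(\Pi)}\le C\big(|X_{v-}-X_u|^\nu+\delta_v\big).
\]
By \eqref{eq:Lnu} and \eqref{eq:Lambda}, $\E_i|X_v-X_u|^\nu\le C\tau\,\E_i\Lambda$ for $v\in I_i^*$. A second use of \eqref{eq:Lnu} gives $\E_i\Phi_2^\nu\le C\,\E_i\int_{I_i^*}(\tau\Lambda+\delta_v)\,dv$. Apply Markov's inequality to $\Phi_1^p$ and $\Phi_2^\nu$, and integrate over $t\in I_i$. This yields
\[
\int_{I_i}P_i\big(|S_t-\bar S_t|>\eps r\big)dt\le C\,\E_iR_i,
\]
where
\[
R_i=\frac1{(\eps r)^p}\int_{I_i^*}\delta_v^p\,dv+\frac\tau{(\eps r)^\nu}\int_{I_i^*}(\tau\Lambda+\delta_v)\,dv .
\]
By \eqref{eq:Besov} and H\"older's inequality, $\|\int_{2\tau}^T\delta_v\,dv\|_4\le C\tau^s$. Also $\tau\le C\tau^s$. Recalling \eqref{eq:gamma}, we get
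\begin{equation}\label{eq:bad}
\Big\|\sum_iR_i\Big\|_4\le\frac{C\tau^{sp}}{(\eps r)^p}+\frac{C\tau^{1+s}}{(\eps r)^\nu}\le C\eps^{-2p}r^\vartheta+C\eps^{-4}r^{1+\gamma}.
\end{equation}

\medskip\noindent\emph{Step 4: summation in time.}
Put $\Gamma_i=\int_{I_i}\Gamma(S_t)\,dt$ and $F_i=\int_{I_i}F(S_t)\,dt$. By \eqref{eq:cond}, \eqref{eq:dual} and \eqref{eq:bad},
\[
\Big\|\sum_i\E_i\Gamma_i\Big\|_4\le C\eps\,\Nf_j+C\eps^{-2p}r^{\vartheta-1}+C\eps^{-4}r^\gamma .
\]
The variable $m_i=\Gamma_i-\E_i\Gamma_i$ is $\Fcal_{(i+2)\tau\wedge T}$-measurable. The $m_i$ with even indices therefore form a martingale difference sequence, and so do those with odd indices. Moreover $|m_i|\le C\tau/r$ and $|m_i|\le C(F_i+\E_iF_i)$. Thus
\[
\Big(\sum_im_i^2\Big)^{1/2}\le C\Big(\frac\tau r\sum_i(F_i+\E_iF_i)\Big)^{1/2}\le C\eps\sum_i(F_i+\E_iF_i)+\frac{C\tau}{\eps r}.
\]
BDG and \eqref{eq:dual} give $\|\sum_im_i\|_4\le C\eps\,\Nf_j+C\eps^{-2}r^{\kappa-1}$. Adding the two estimates proves the proposition, since $\gamma<\kappa-1$ and $4\le2p+2$.
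\end{proof}

\subsection{Summation over scales}

\begin{theorem}[Occupation estimate for a general convex function]\label{thm:occ}
Under Assumptions~\ref{H1}--\ref{H4}, there is a constant $C$ such that, for every $P\in\Pcal$, every convex $1$-Lipschitz $\psi$, and every $r>0$,
\[
\Big\|\int_0^T\osc_r\psi\big(X_t+h(\alpha_t)\big)\,dt\Big\|_4\le C\omega(r).
\]
\end{theorem}

\begin{proof}
Case (V) is Lemma~\ref{lem:FV}. In case (R), let $\gamma=1$ under (D), and let $\gamma$ be given by \eqref{eq:gamma} under (J). Apply $\Gcal_t$ to \eqref{eq:LP} and integrate along $S$. The block $j=0$ contributes at most $C$ in $L^4$, by \eqref{eq:crude}. Estimate each of the other blocks by Proposition~\ref{prop:D} or~\ref{prop:J}, with its own parameter $\eps_j$. This gives the hypothesis of Lemma~\ref{lem:rec} with $\ell=2p+2$ and $\theta=\min\{\vartheta,1+\gamma\}$. Hence $2^{-J}\Nf_J\le C\omega(2^{-J})$ for all $J$.

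For $r\le1$, choose $J$ with $2^{-J-1}<r\le2^{-J}$. Lemma~\ref{lem:osc} and \eqref{eq:crude} give $\osc_r\psi\le C2^{-J}\Gcal_t\psi_J$, and $\omega(2^{-J})\le C\omega(r)$. For $r>1$, use $\osc_r\psi\le2\le2\omega(r)$.
\end{proof}

\section{Yosida Rates and Their Optimality}

\subsection{Upper bounds}

The backward equation feels the source error only through its time integral. This observation is taken from \cite[Lemma~3.6]{KMKB2}; we include the short proof.

\begin{lemma}[Stability in the integrated source]\label{lem:stab}
Under Assumption~\ref{H1}, $\mathcal E_P(\lambda)\le C\|\int_0^T|\Dcal_t^\lambda|\,dt\|_2$.
\end{lemma}

\begin{proof}
Let $\widehat\K,\widehat Z,\widehat U,\widehat f$ denote the differences between the regularized and the original quantities, and set $\widehat Y=Y^\lambda-Y+\widehat\K$. Then
\[
\widehat Y_t=\widehat\K_T+\int_t^T\widehat f_u\,du-\int_t^T\widehat Z_u\,dB_u-\int_t^T\!\int_E\widehat U_u(e)\,\widetilde N(du,de).
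\]
The $W_2$ distance between the laws of $Y^\lambda_t$ and $Y_t$ is at most $\|Y^\lambda_t-Y_t\|_2$. Hence
\[
\E|\widehat f_t|^2\le C\,\E\big[|\widehat\K_t|^2+|\widehat Y_t|^2+|\widehat Z_t|^2_{a_t^P}+\|\widehat U_t\|_\Pi^2\big].
\]
For $L>0$, It\^o's formula for $e^{Lt}|\widehat Y_t|^2$ and Young's inequality give
\[
\E\int_0^Te^{Lt}\Big(\frac L2|\widehat Y_t|^2+|\widehat Z_t|^2_{a_t^P}+\|\widehat U_t\|^2_\Pi\Big)dt
\le e^{LT}\E|\widehat\K_T|^2+\frac2L\,\E\int_0^Te^{Lt}|\widehat f_t|^2dt .
\]
For a large fixed $L$, the terms in $\widehat Y,\widehat Z,\widehat U$ on the right are absorbed. The left-hand side and $\E\int_0^T|\widehat f_t|^2dt$ are then at most $C\,\E\sup_t|\widehat\K_t|^2$. The equation and Doob's inequality give the same bound for $\E\sup_t|\widehat Y_t|^2$. Finally, $\sup_t|\widehat\K_t|\le|\varrho|\int_0^T|\Dcal_t^\lambda|\,dt$.
\end{proof}

\begin{theorem}[Yosida rate for a general convex source]\label{thm:main}
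Under Assumptions~\ref{H1}--\ref{H4}, for $0<\lambda\le1$,
\begin{equation}\label{eq:main}
\sup_{P\in\Pcal}\big\{\mathcal E_P(\lambda)+\mathcal S_P(\lambda)\big\}\le C\omega(\lambda).
\end{equation}
In particular, $\sup_P\mathcal E_P(\lambda)^2\le C\lambda^2$ in case (V), and in case (R) whenever $p(\kappa s-1)>1$.
\end{theorem}

\begin{proof}
\noindent\emph{Step 1: reduction to Lipschitz potentials.}
Let $L\ge1$ and $\rho_L=(1+2C_1)L$. Define
\[
\phi_L(x)=\sup\{\phi(y)+\langle v,x-y\rangle:\ |y|\le2\rho_L,\ v\in\partial\phi(y)\}.
\]
This function is convex and $C_2L$-Lipschitz, with $C_2$ independent of $L$. It equals $\phi$ on the ball of radius $2\rho_L$, so $\partial\phi_L=\partial\phi$ on the closed ball of radius $\rho_L$. Put $\psi^L=\phi_L/(C_2L)$.

Suppose that $|S_t|\le L$. By \eqref{eq:Yos}, the points $S_t$ and $S_t-\lambda A^\lambda$ lie in the smaller ball, at distance at most $2C_1L\lambda$ from each other. The vectors $A^0-c(\mu_t)$ and $A^\lambda-c(\mu_t)$ are subgradients of $\phi$ at these two points. Hence
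\[
|\Dcal^\lambda_t|\le C_2L\,\osc_{2C_1L\lambda}\psi^L(S_t)\qquad\text{on }\{|S_t|\le L\}.
\]

\medskip\noindent\emph{Step 2: removal of the truncation.}
Let $S^*=\esssup_t|S_t|$. Set $\Omega_0=\{S^*\le1\}$ and $\Omega_n=\{2^{n-1}<S^*\le2^n\}$ for $n\ge1$. By \eqref{eq:Lambda}, $P(\Omega_n)\le C2^{-nq}$. For $L\ge1$ we have $\omega(L\lambda)\le L(1+\log L)^{\ell}\omega(\lambda)$, where $\ell=2p+3$ in case (R) and $\ell=0$ in case (V). Apply Step~1 with $L=2^n$ on $\Omega_n$. H\"older's inequality and Theorem~\ref{thm:occ} give
\begin{align*}
\Big\|\int_0^T|\Dcal_t^\lambda|\,dt\Big\|_2
&\le C\sum_{n\ge0}P(\Omega_n)^{1/4}\,2^n\,\omega(2^{n+1}C_1\lambda)\\
&\le C\omega(\lambda)\sum_{n\ge0}2^{n(2-q/4)}(1+n)^{\ell}\le C\omega(\lambda),
\end{align*}
because $q>8$. Lemma~\ref{lem:stab} now bounds $\mathcal E_P(\lambda)$. Since $|\Dcal_t^\lambda|\le2C_1(1+S^*)$, the Cauchy--Schwarz inequality gives
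\[
\mathcal S_P(\lambda)\le2C_1\|1+S^*\|_2\,\Big\|\int_0^T|\Dcal^\lambda_t|\,dt\Big\|_2\le C\omega(\lambda).\qedhere
\]
\end{proof}

The hypotheses can be weakened when the nonsmooth part of the potential is homogeneous.

\begin{corollary}[Homogeneous potentials]\label{cor:hom}
Let $\phi=\frac{\alpha_A}2|\cdot|^2+\psi$, where $\alpha_A\ge0$ and $\psi$ is finite, convex and positively homogeneous.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Suppose that Assumption~\ref{H1} and (D) hold, and that (V) holds with $L^2$ in place of $L^4$. Then \eqref{eq:main} holds with $\omega(\lambda)=\lambda$, without Assumption~\ref{H2}.
\item For the ALA potential \eqref{eq:ALA}, condition (D) may be replaced by $\min_i(Q_t)_{ii}\ge c_*$, both in (i) and in Theorem~\ref{thm:main}.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $y=S_t-\lambda A^\lambda$, and write $A^\lambda=\alpha_Ay+v+c(\mu_t)$ with $v\in\partial\psi(y)$. The map $\partial\psi$ is bounded and invariant under positive dilations. Thus $v$ is also a subgradient of $\psi$ at the point $(1+\lambda\alpha_A)y=S_t-\lambda(v+c(\mu_t))$, which lies within $C\lambda$ of $S_t$. It follows that
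\[
|\Dcal^\lambda_t|\le C\lambda(1+|S_t|)+\osc_{C\lambda}\psi(S_t),
\]
and the last term is bounded. After dividing $\psi$ by a constant, Lemma~\ref{lem:FV} with $n=2$ and Lemma~\ref{lem:stab} give (i).

For (ii), the oscillation of a separable function is at most the sum of the oscillations of its scalar components. The proofs of Lemma~\ref{lem:FV} and Proposition~\ref{prop:D} use only the semimartingale decomposition of $X$, the moment bounds, ellipticity, and the regularity of $H$. They therefore apply in dimension one to each coordinate of $S$, and so does Theorem~\ref{thm:occ}.
\end{proof}

Corollary~\ref{cor:hom} covers the hypotheses of \cite[Theorem~4.11]{KMKB1}. In that special case it recovers the first-order rate found in \cite{KMKB2}.

\subsection{Lower bounds}

Take $d=T=1$ and a single Wiener--Poisson model with its natural filtration. Let $D=\R$, $h(a)=a$, $\varrho=1$ and $\xi=b=f=g=0$. For $\kappa=2$, let $X$ be a Brownian motion. For $\kappa\in(1,2)$, let $\sigma=0$, $\beta=e$ and $\Pi(de)=|e|^{-1-\kappa}\one_{\{|e|\le1\}}de$. We use the ALA data
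\begin{equation}\label{eq:example}
\phi(x)=\tfrac12x^2+\tfrac13x_++\tfrac23x_-,\qquad c(\mu)\equiv\tfrac23 .
\end{equation}
Assumptions~\ref{H1}--\ref{H3} hold for every bounded control.

\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
Let $\kappa\in(1,2]$, $p\ge1$, $s\in(1/\kappa,1]$ and $\vartheta=p(\kappa s-1)$, and consider the model above.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $\alpha=0$, then $\min\{\mathcal E_P(\lambda),\mathcal S_P(\lambda)\}\ge c\lambda$ for all $\lambda\in(0,1]$.
\item Suppose that $\vartheta<1$. Let $\theta=\vartheta$ if $s<1$, and let $\theta\in(\vartheta,1)$ be arbitrary if $s=1$. Let $s_0\in(0,1/\kappa)$. There is a bounded adapted control, satisfying (R) and $s_0$-H\"older with a deterministic constant, such that
\[
\min\{\mathcal E_P(\lambda),\mathcal S_P(\lambda)\}\ge c\lambda^\theta\qquad\text{for all }\lambda\in(0,1].
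\]
\end{enumerate}
In both parts, the same lower bound holds for $\E[Y_0-Y_0^\lambda]$.
\end{theorem}

For $\kappa=2$, the sharpness of first order is already in \cite{KMKB2}.

\begin{proof}
\noindent\emph{Step 1: reduction to one-sided occupation.}
Write $z=x+a$. For \eqref{eq:example}, $A^0=z+\one_{\{z>0\}}$. The approximation $A^\lambda$ equals $z/(1+\lambda)$ for $z\le0$, equals $z/\lambda$ for $0<z\le\lambda$, and equals $(z+1)/(1+\lambda)$ for $z>\lambda$. In all three cases,
\[
A^0-A^\lambda\ge\frac{\lambda z}{1+\lambda}+\frac12\one_{\{0<z\le\lambda/2\}} .
\]
Let $\mathcal O(r)=\int_0^1P(0<S_t\le r)\,dt$. If each $S_t$ has a symmetric law, the linear term has mean zero. Then
\[
\mathcal E_P(\lambda)\ge\E[Y_0-Y_0^\lambda]=\E[\K_1-\K_1^\lambda]\ge\tfrac12\mathcal O(\lambda/2),\qquad\mathcal S_P(\lambda)\ge\tfrac14\mathcal O(\lambda/2).
\]
As $\mathcal O$ is nondecreasing, it suffices to bound it from below for small $r$.

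For $t>0$, the characteristic function of $X_t$ is positive and integrable. So $X_t$ has a continuous symmetric density that is positive at zero. If $\alpha=0$, Fatou's lemma gives $\liminf_{r\downarrow0}\mathcal O(r)/r>0$, which proves (i).

\medskip\noindent\emph{Step 2: construction of a tracking control.}
We have $\E|X_u|\le Cu^{1/\kappa}$ for $u\le1$. When $\kappa<2$, this follows by estimating the jumps below $u^{1/\kappa}$ in $L^2$ and the others in $L^1$.

Set $X_t=0$ for $t<0$. For $j\ge0$, let $X^j$ be the piecewise affine process on $[0,1]$ whose value at the node $i2^{-j}$ is $X_{(i-1)2^{-j}}$. Then $X^0=0$. For $j\ge1$, put $V^j=X^j-X^{j-1}$ and $r_j=2^{-j/\kappa}$. On each interval $[i2^{-j},(i+1)2^{-j}]$, the process $V^j$ is affine and $\Fcal_{i2^{-j}}$-measurable. Moreover $V_0^j=0$, and
\begin{equation}\label{eq:interp}
\E|X_t-X_t^j|+\E|V_t^j|\le Cr_j .
\end{equation}

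Fix $\iota$ with $0<\iota<\min\{1/p,\,1/\kappa-s_0\}$, and let $M\ge1$ be a constant chosen in Step~4. Set $T_j=r_j^\theta$ and $n_j=\lceil2^jT_j\rceil$. Since $0<\theta<\kappa$, we have $n_j\le\min\{2^j,2^{j+1}T_j\}$. Define
\[
c_{j,i}=Mr_j(n_j/i)^\iota\quad(1\le i\le n_j),\qquad c_{j,i}=0\quad\text{otherwise}.
\]
Let $\widetilde V^j$ be piecewise affine on the same grid as $V^j$. Its value at $i2^{-j}$ is the projection of $V^j_{i2^{-j}}$ onto $[-c_{j,i},c_{j,i}]$. It inherits the measurability property of $V^j$. The control is
\[
\alpha=-\sum_{j\ge1}\widetilde V^j .
\]

\medskip\noindent\emph{Step 3: regularity of the control.}
We have $\sup_t|\widetilde V^j_t|\le M2^{-j(1/\kappa-\iota)}\le M2^{-js_0}$, and the Lipschitz constant of $\widetilde V^j$ is at most $2M2^{j(1-s_0)}$. The series therefore converges uniformly, and
\[
|\alpha_t-\alpha_{t-u}|\le C\sum_j2^{-js_0}\min\{1,2^ju\}\le Cu^{s_0}.
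\]
So $\alpha$ is bounded, continuous and adapted, hence predictable.

Let $s'=(p+\theta)/(p\kappa)$. Then $s'=s$ if $s<1$, and $s'>1$ if $s=1$. Since $\iota p<1$,
\[
\int_0^1\Big(|\widetilde V_t^j|^p+2^{-jp}\Big|\frac{d\widetilde V^j_t}{dt}\Big|^p\Big)dt\le C2^{-j}\sum_ic_{j,i}^p\le Cr_j^pT_j=C2^{-js'p}.
\]
Hence, on every path,
\[
\|\alpha-\alpha_{\cdot-u}\|_{L^p(u,1)}\le C\sum_j2^{-js'}\min\{1,2^ju\}\le Cu^s .
\]
This proves (R).

\medskip\noindent\emph{Step 4: the state stays near the interface.}
Fix $n\ge1$ and $0<t\le T_n$. For $1\le j\le n$, let $i=\lceil2^jt\rceil$, so that $i\le n_j$. By \eqref{eq:interp} and Markov's inequality, the probability that the projection changes $V^j$ at the node $i-1$ or $i$ is at most
\[
\frac CM\Big(\frac i{n_j}\Big)^\iota\le\frac CM\Big(\frac{T_n+2^{-j}}{T_j}\Big)^\iota
\le\frac CM\Big(2^{-(n-j)\iota\theta/\kappa}+2^{-j\iota(1-\theta/\kappa)}\Big).
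\]
The sum over $j\le n$ is at most $C/M$, with $C$ independent of $n$, $t$ and $M$. Choose $M$ so that this is at most $1/4$. Outside an event of probability at most $1/4$, we then have
\[
S_t=X_t-X_t^n-\sum_{j>n}\widetilde V_t^j .
\]
Projection does not increase the absolute values at the nodes. By \eqref{eq:interp}, the right-hand side thus has $L^1$ norm at most $Cr_n$. Markov's inequality gives $P(|S_t|\le C_3r_n)\ge1/2$, with $C_3$ independent of $n$ and $t$.

The process $S$ is an odd functional of the symmetric process $X$, so $S_t$ has a symmetric law. For a fixed nondyadic $t>0$, we have $\widetilde V_t^j=0$ as soon as $(n_j+1)2^{-j}\le t$, which holds for all large $j$. Thus $\alpha_t$ is $\Fcal_u$-measurable for some deterministic $u<t$. The increment $X_t-X_u$ is independent of $\Fcal_u$ and has a density, so $P(S_t=0)=0$. Therefore $P(0<S_t\le C_3r_n)\ge1/4$ for a.e.\ $t\le T_n$, and
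\[
\mathcal O(C_3r_n)\ge\tfrac14T_n=\tfrac14r_n^\theta .
\]
The sequence $(r_n)$ is geometric, so $\mathcal O(r)\ge cr^\theta$ on $(0,1]$. Step~1 now gives (ii).
\end{proof}

\begin{remark}[Two thresholds]
By Remark~\ref{rem:classes}, controls that are H\"older of any order above $1/\kappa$ give the rate $\lambda$. Letting $s\downarrow1/\kappa$ in Theorem~\ref{thm:sharp}(ii) shows that, for each $s_0<1/\kappa$, no positive exponent is valid for all $s_0$-H\"older controls.

Controls with a square-integrable derivative, as considered in \cite{KMKB1}, correspond to $s=1$ and $p=2$. Under the moment bound in (R), they give first order when $\kappa>3/2$. When $\kappa<3/2$, the optimal exponent drops to $2(\kappa-1)$. Absolute continuity of the interface is therefore not sufficient for first order in the pure-jump regime.
\end{remark}

\section{Conclusion}

For the system \eqref{eq:F}--\eqref{eq:A}, the optimal Yosida exponent in the solution norm is
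\[
\min\{1,\;p(\kappa s-1)\}.
\]
It depends only on the index of the noise and the time regularity of the control. The geometry of the potential does not affect it: the upper bound holds for every convex function with subgradients of linear growth, and the lower bound already occurs for a single scalar kink. The estimates are uniform over the model family and require no transition density for the state.

We have not determined the correct logarithmic factor on the line $p(\kappa s-1)=1$, the behavior of controls that are exactly $1/\kappa$-H\"older, or the least moment order needed for a general potential. Fully coupled systems also remain open.

\end{document}
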